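# Identification of Causal Relationships in Nonlinear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Two observed variables that share latent confounders may have no edge between them, one edge in either direction, or a feedback loop. Existing theorems separate these four structures when the mechanisms are linear and the sources are independent and non-Gaussian. We show that neither linearity nor independence is needed when every source has a *knot*, such as a jump, kink or power-law endpoint of its density. Under faithfulness and tail regularity, the structure is identifiable for arbitrary smooth mechanisms and an unknown finite number of confounders. For monotone mechanisms, one weighted cumulant of order two decides each edge, and a matrix of higher weighted cumulants has the ranks $l+1$ and $l+2$ known from the linear theory. The results extend to all ancestral relations in larger cyclic graphs. Identifiability fails if even one confounder is allowed to have no knot.

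## 1 Introduction

Feedback and hidden common causes occur together in many biological and economic systems. With two observed variables there is no conditional independence to exploit, so orienting an edge requires assumptions on how the data were generated. Usually these are linear mechanisms and independent non-Gaussian sources.

That setting is well understood. LiNGAM (Shimizu et al., 2006) was extended to latent variables by Hoyer et al. (2008) and to cycles by Lacerda et al. (2008). Schkoda et al. (2024) and Chen et al. (2025) orient an edge under $l$ confounders through ranks of cumulant matrices. Our starting point is the paper of Anonymous (n.d.). Its Theorem 4 states that all four bivariate structures are identifiable, by rank conditions on cumulants of order at least $2l+2$. For larger graphs with cycles and latent variables, Dai et al. (2026) characterize distributional equivalence, and Boushehrian et al. (2026) give conditions for identifying effects. All of these results assume linearity.

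Nonlinear results restrict the form of the mechanism and treat the two difficulties separately. Zhang & Hyvärinen (2009) study post-nonlinear models with neither cycles nor confounders. Mooij et al. (2011) allow a cycle, with additive Gaussian noise and no confounder. Janzing et al. (2009) study one confounder with additive noise and no cycle. We know of no theorem that separates the four structures for general smooth mechanisms with several confounders.

We obtain such a theorem by weighting the data with $e^{i\tau Y}$. As $\tau$ grows, every source that affects $Y$ is pinned at a non-smooth point of its distribution. Then $X$ is pinned as well exactly when it is an ancestor of $Y$. This has three advantages over the linear theorem:

1. The mechanisms may be nonlinear and non-additive, and the sources may be dependent or subject to selection.
2. No moment of the observed variables has to exist, and the order of the deciding statistic does not grow with $l$.
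3. The same criterion applies to every pair of variables in a larger cyclic graph.

The price is that each source must have a knot. Exponential, gamma, Laplace, uniform and Pareto laws have one, while Gaussian and Gumbel laws do not. Theorem 5 shows that this requirement cannot simply be dropped. Theorem 4(b) gives a single identifiable class that contains all faithful linear non-Gaussian models, Gumbel noise included, together with a nonparametric family of nonlinear ones.

Several ideas are borrowed. The closest is that of Barin-Pacela et al. (2024), who use density discontinuities to identify quantized factors under an *invertible* smooth map. Our map sends $l+2$ sources to two observations, and the observed density may be continuous. Fourier-weighted cumulants were used in linear ICA by Yeredor (2000) and Goyal et al. (2014). Locating singularities by direction is the idea of the wave front set (Hörmander, 1983, Ch. 8).

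## 2 Preliminary

### 2.1 Nonlinear cyclic model with latent variables

Throughout, smooth means $C^\infty$. A function of $\tau$ is *negligible* if it is $O(\tau^{-q})$ for every $q$ as $\tau\to+\infty$.

The *sources* are $S=(L_1,\dots,L_l,E_1,\dots,E_n)$. The observed variables satisfy
$$V_k=f_k\big(V_{\mathrm{pa}(k)},L_{\mathrm{pa}(k)},E_k\big),\qquad k=1,\dots,n, \tag{1}$$
where the $f_k$ are smooth and the graph may have cycles. We assume that the equilibrium is $V=F(S)$ with $F$ smooth. We also assume that $F_k$ depends only on the set $\mathrm{An}(V_k)$ of sources that have a directed path to $V_k$. The latter is automatic in the *bivariate model*
$$X=f_X(Y,L,E_X),\qquad Y=f_Y(X,L,E_Y),$$
in which every latent variable is a parent of both $X$ and $Y$, and either edge between them may be absent.

The law of $S$ is $w\,d\mu$, where $\mu=\bigotimes_j\mu_j$ is a product of probability measures and $w$ is smooth and positive. Independence is the case $w=1$. The objects $l$, $f_k$, $\mu_j$ and $w$ are all unknown.

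### 2.2 Knots and assumptions

**Definition 1 (Knot).** Let $\mu_j$ have a smooth density $p_j$ in a punctured neighbourhood of $c$. Let $\rho$ be a smooth cutoff with small support that equals 1 near 0, and put
$$\sigma_m(\xi)=\int (s-c)^m\rho(s-c)\,e^{i\xi(s-c)}\,\mu_j(ds).$$
Then $c$ is a *knot of order* $\beta\ge0$ if, for every $m\geq0$, we have $p_j^{(m)}(c+u)=O(|u|^{-m-1})$ as $u\to0$, and
$$(-i\xi)^m\,\frac{\sigma_m(\xi)}{\sigma_0(\xi)}\longrightarrow\beta(\beta+1)\cdots(\beta+m-1)\qquad(|\xi|\to\infty). \tag{2}$$

The limit is the $m$-th moment of a gamma variable of shape $\beta$, read as the constant 0 when $\beta=0$. Since $\sigma_0'=i\sigma_1$, the case $m=1$ gives
$$|\sigma_0(\xi)|=|\xi|^{-\beta+o(1)}. \tag{3}$$
Changing $\rho$ changes $\sigma_m$ by a rapidly decreasing function, so the definition does not depend on $\rho$. By (3), a knot lies in the support, and $\mu_j$ has no smooth density around it.

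The usual singularities are knots. Suppose that near $c$ the law has density
$$p_j(c+u)=A_0(u)+A_+(u)\,u_+^{\beta-1}+A_-(u)\,u_-^{\beta-1},\qquad\beta>0,$$
with smooth $A_0,A_\pm$, and that $D=A_+(0)e^{i\pi\beta/2}+A_-(0)e^{-i\pi\beta/2}\ne0$. Erdélyi's lemma (1956, §2.8) states that, for $A\in C_c^\infty$ and $\beta>0$,
$$\int_0^\infty A(u)u^{\beta-1}e^{i\xi u}du=\big(A(0)\Gamma(\beta)e^{i\pi\beta/2}+o(1)\big)\xi^{-\beta}\qquad(\xi\to+\infty).$$
Hence $\sigma_m(\xi)\sim D\,\Gamma(\beta+m)\,i^m\xi^{-\beta-m}$. This proves (2), with negative $\xi$ following by conjugation. An isolated atom is a knot of order 0.

**Assumption 1 (Knots).** Each $\mu_j$ has a finite nonempty set $K_j$ of knots. On each component of $\mathbb R\setminus K_j$ it has a smooth density $p_j$ that is either positive or identically zero. No noise $E_k$ is purely atomic.

To control unbounded sources, fix continuous functions $\lambda_j\ge1$ that have all moments finite under $\mu_j$, and let $\Lambda(s)=\prod_j\lambda_j(s_j)$. A smooth function is *moderate* on a set if it and each of its partial derivatives is bounded there by a constant times a power of $\Lambda$.

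**Assumption 2 (Tails).** The functions $w$ and $\partial_jF_k$ are moderate on the unit neighbourhood of $\operatorname{supp}\mu$. There are constants $R,q_0,c_0>0$, with all knots in $(-R,R)$, such that on $\{s\in\operatorname{supp}\mu:|s_j|>R\}$:

- $p_j'/p_j$ is moderate;
- $|\partial_jF_k|\ge c_0\Lambda^{-q_0}$ whenever $j\in\mathrm{An}(V_k)$.

This assumption always holds when the sources are bounded.

Now regard $F_k$ as a function on $\prod_{j\in \mathrm{An}(V_k)}\operatorname{supp}\mu_j$. A point $z$ of this set is *critical* if, for every $j\in\mathrm{An}(V_k)$, either $z_j\in K_j$ or $\partial_jF_k(z)=0$. It is a *corner* if all its coordinates are knots.

**Assumption 3 (Faithfulness).** Each $F_k$ has finitely many critical points. There is a corner $c$ such that $\partial_jF_k(c)\neq0$ for all $j\in\mathrm{An}(V_k)$, and $F_k$ takes the value $F_k(c)$ at no other critical point.

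A model is *monotone* if $\partial_jF_k\ne0$ on the convex hull of $\operatorname{supp}\mu$ whenever $j\in\mathrm{An}(V_k)$. For a linear model this only says that total effects do not cancel. Monotone models satisfy Assumption 3: their critical points are exactly the corners, and a unique corner maximizes $F_k$. In a monotone model we always take $c$ to be this corner.

### 2.3 Weighted cumulants

Let $X,Y$ be two observed variables. Let $c$ be the corner of $F_Y$ in Assumption 3, and put $y^*=F_Y(c)$.

A *window* is a smooth function $\chi$, bounded together with each derivative, that equals 1 near $y^*$ and 0 near the other critical values of $F_Y$. Every sufficiently narrow cutoff around $y^*$ is a window. If each source has exactly one knot, then $\chi\equiv1$ is a window.

**Definition 2 (Weighted cumulants).** With $h=\arctan$, put
$$\langle h^m\rangle_\tau=\frac{\mathbb E\big[h(X)^m\chi(Y)e^{i\tau Y}\big]}{\mathbb E\big[\chi(Y)e^{i\tau Y}\big]}.$$
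The weighted cumulant $C_m(\tau)$ is obtained from these numbers by the usual moment–cumulant formula. In particular, $C_2(\tau)=\langle h^2\rangle_\tau-\langle h\rangle_\tau^2$.

**Definition 3 (Singular set).** A point of $\mathbb R^2$ is *regular* if it has a neighbourhood $U$ such that $\mathbb E[\psi(X,Y)e^{i\tau Y}]$ is negligible for every $\psi\in C_c^\infty(U)$. The set of all other points is $T_Y$.

The set $T_Y$ depends only on the law of $(X,Y)$.

## 3 Intuition

Consider first a linear model $X=\sum_j\alpha_{1j}S_j$, $Y=\sum_j\alpha_{2j}S_j$, with independent gamma sources of shapes $\beta_j$. The weight $e^{i\tau Y}$ changes the rate of $S_j$ from 1 to $1-i\tau\alpha_{2j}$. The weighted $m$-th cumulant of $X$ is therefore
$$(m-1)!\sum_j\beta_j\Big(\frac{\alpha_{1j}}{1-i\tau\alpha_{2j}}\Big)^m .$$

If the edge $X\to Y$ is absent, then $E_X$ has $\alpha_{2j}=0$, and its term survives as $\tau\to\infty$. If the edge is present, every term is $O(\tau^{-m})$. After rescaling, the sum then tends to the power sum $\sum_j\beta_j(\alpha_{1j}/\alpha_{2j})^m$.

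The same limits appear in nonlinear models. Oscillation cancels the contribution of any region in which some source has a smooth density and moves $Y$. Only shrinking neighbourhoods of the critical points remain. Near a corner, smooth mechanisms are almost linear and $w$ is almost constant, while (2) makes each source look like a gamma variable. Thus the model becomes linear in the limit, but its sources stay non-Gaussian.

## 4 Identifiability and Method

### 4.1 Identifiability

Theorems 1–3 assume that the data follow Eq. (1) and satisfy Assumptions 1–3. In the bivariate model, "$X$ is an ancestor of $Y$" means that the edge $X\to Y$ is present. All proofs are in Appendix A.

**Theorem 1.** *If $X$ is an ancestor of $Y$, then $T_Y$ is finite. Otherwise $T_Y$ contains a horizontal segment of positive length.*

Theorem 1 needs no monotonicity. For monotone models, the criterion reduces to a single number.

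**Theorem 2.** *Let the model be monotone. Then $y^*$ is the largest point around which $Y$ has no smooth density. The limit $\Delta_{X\mid Y}=\lim_{\tau\to\infty}C_2(\tau)$ exists and does not depend on the window. It is zero if $X$ is an ancestor of $Y$, and positive otherwise.*

Exchanging the roles of the variables gives the complete bivariate classification.

| Structure | $\Delta_{X\mid Y}$ | $\Delta_{Y\mid X}$ |
|---|---|---|
| no edge | $>0$ | $>0$ |
| $X\to Y$ | $0$ | $>0$ |
| $Y\to X$ | $>0$ | $0$ |
| cycle | $0$ | $0$ |

When an edge is present, the higher cumulants carry information on the confounders and on the local effects.

**Theorem 3.** *Let the model be monotone and let $X$ be an ancestor of $Y$. Put $x^*=F_X(c)$. For $j\in\mathrm{An}(Y)$, let $\beta_j$ be the order of the knot $c_j$ and let $r_j=\partial_jF_X(c)/\partial_jF_Y(c)$. Then $C_1(\tau)\to h(x^*)$, and for $m\ge2$,*
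$$\kappa_m:=\lim_{\tau\to\infty}\frac{(-i\tau)^m\,C_m(\tau)}{(m-1)!\,h'(x^*)^m}=\sum_j\beta_jr_j^m. \tag{4}$$
*The set $\mathcal R=\{r_j:r_j\neq0,\ \beta_j>0\}$ is identifiable, and the matrix $M^{(d)}=(\kappa_{u+v})_{u,v=1}^d$ has rank $\min(d,|\mathcal R|)$.*

*In the bivariate model, suppose that no source has atoms and that the $r_j$ are distinct. Then, for $d\ge l+2$, the rank is $l+1$ for $X\to Y$ and $l+2$ for a cycle. The local effects $a=\partial_xf_Y$ and $b=\partial_yf_X$ at the corner satisfy $1/a\in\mathcal R$ and $b\in\mathcal R\cup\{0\}$.*

So the ranks of the linear theory survive in nonlinear models. The weights $\beta_j$ are positive for atomless sources, so no assumption of nonvanishing source cumulants is needed. The next theorem collects the identifiability statements.

**Theorem 4.**

*(a) Two models that satisfy Assumptions 1–3 and generate the same observed law have the same ancestral relations among the observed variables. In particular, the four bivariate structures are identifiable.*

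*(b) The bivariate structure is also identifiable within the union of the following two classes:*

- *all linear models with $ab\ne1$, finitely many independent sources, arbitrary non-Gaussian noises, and nonzero total effects of each confounder on both variables;*
- *all monotone models that satisfy Assumptions 1–2 with exactly one knot per source.*

In both parts, the competing models may have different numbers of confounders. Part (b) contains the identifiability statement of Anonymous (n.d., Theorem 4), whose proof also uses nonzero total effects.

A variable with a smooth positive density on $\mathbb R$ is a smooth increasing function of a Gaussian variable. Non-Gaussianity alone is therefore useless once the mechanisms are arbitrary. In our model class, one source without a knot already destroys identifiability.

**Theorem 5.** *There are four monotone bivariate models, one for each structure, that generate the same law and satisfy Assumption 2. In each of them, $\mu$ is the product of two exponential laws for the noises and one Gaussian law for a single confounder.*

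### 4.2 Method

Take $N$ independent observations and a window $\chi$. When each source has one knot, use $\chi\equiv1$, so that nothing about the model has to be supplied.

1. Set $\tau=\log N$.
2. Compute $\widehat C_2(\tau)$ by replacing the expectations in Definition 2 with sample means.
3. Declare $X$ an ancestor of $Y$ if and only if $|\widehat C_2(\tau)|\le1/\tau$.
4. Repeat with the variables exchanged, using a window for $X$.

**Proposition 1.** *For every monotone model satisfying Assumptions 1–2, there is a constant $K$ such that the procedure errs with probability at most $\exp(-N/\log^KN)$ for all large $N$.*

This guarantee is pointwise: both $K$ and the required sample size depend on the model. When sources have several knots, the procedure presupposes a window.

## 5 Examples

We report no experiments. The following cases show the range of the assumptions.

**Case 1: linear mechanisms.** Let the sources be independent and exponential, gamma, Laplace, uniform, beta or Pareto, and let no total effect cancel. Assumptions 1–3 hold with $\lambda_j=1$, even if $X$ and $Y$ have no mean. Confounders may also take finitely many values.

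**Case 2: a non-additive loop.** Let the sources have any smooth positive joint density on $[1,2]^4$, and let
$$X=\tfrac12\tanh(Y+L_1)+e^{L_2}E_X,\qquad Y=\tfrac12\arctan X+L_1L_2+E_Y^3 .$$
The system is a contraction in $(X,Y)$, so it has a unique smooth equilibrium. All total derivatives are positive on $[1,2]^4$, so the model is monotone.

**Case 3: selection.** Suppose the sources are bounded and each unit is recorded with a smooth positive probability that depends on $S$ and $V$. This changes only $w$, so Theorems 1–3 still apply.

**Case 4: non-monotone mechanisms.** Assumption 3 is generic in the following sense.

**Proposition 2.** *Let the sources be bounded and satisfy Assumption 1. For any smooth $F_k$ and almost every $\eta\in\mathbb R^{\mathrm{An}(V_k)}$, the function $F_k(z)+\langle\eta,z\rangle$ satisfies Assumption 3.*

## 6 Conclusion

When the sources have knots, causal direction and feedback remain identifiable under latent confounding without linearity, additivity or independence. Oscillating weights reduce the model to a linear one with gamma sources, to which rank arguments apply. Three questions remain open: choosing the window from data, finding uniform sample complexity bounds, and extending Theorem 4(b) to several knots per source.

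## References

- Anonymous (n.d.). Identification of causal relationships in linear cyclic models with latent variables. Manuscript.
- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent (2024). On the identifiability of quantized factors. *CLeaR*.
- A. Boushehrian, S. Salehkaleybar, N. Kiyavash (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.
- W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, K. Zhang (2025). Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711.
- H. Dai, I. Albrecht, P. Spirtes, K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
- A. Erdélyi (1956). *Asymptotic Expansions*. Dover.
- N. Goyal, S. Vempala, Y. Xiao (2014). Fourier PCA and robust tensor decomposition. *STOC*.
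- L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning* 49.
- D. Janzing, J. Peters, J. Mooij, B. Schölkopf (2009). Identifying confounders using additive noise models. *UAI*.
- A. Kagan, Yu. Linnik, C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- G. Lacerda, P. Spirtes, J. Ramsey, P. Hoyer (2008). Discovering cyclic causal models by independent components analysis. *UAI*.
- J. Mooij, D. Janzing, T. Heskes, B. Schölkopf (2011). On causal discovery with cyclic additive noise models. *NIPS*.
- D. Schkoda, E. Robeva, M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
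- A. Yeredor (2000). Blind source separation via the second characteristic function. *Signal Processing* 80.
- K. Zhang, A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. *UAI*.

## A Proofs

### A.1 Three lemmas

Write $A=\mathrm{An}(Y)$ and $s=(z,z')$, where $z$ collects the coordinates in $A$. Accordingly, $\mu=\mu_A\otimes\mu'$. Put $G(z)=F_Y(z)$.

Moderate functions are $\mu$-integrable and are closed under products and differentiation. If $\psi$ is bounded together with each derivative, then $\psi(F_X,F_Y)$ is moderate by the chain rule.

**Lemma 1.** *Let $g$ be moderate on $\operatorname{supp}\mu$, and suppose $g$ vanishes whenever $z$ lies in some fixed neighbourhood of the critical points of $G$. Then $I_g(\tau)=\int g\,e^{i\tau G}d\mu$ is negligible.*

*Proof.* Let $\theta$ be smooth, equal to 0 on $[-R-1,R+1]$ and to 1 outside $[-R-2,R+2]$. With all indices in $A$, write
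$$1=\sum_{j}\theta(z_j)\prod_{k<j}(1-\theta(z_k))+\prod_{k}(1-\theta(z_k)).$$

The last term has compact support in $z$. Every non-critical point of $\operatorname{supp}\mu_A$ has a box around it and an index $j$ such that $z_j\notin K_j$, $p_j>0$ and $\partial_jG\ne0$ on the closed box. By a finite partition of unity, we may assume that $g$ is supported either over such a box or in $\{|z_j|\ge R+1\}$.

In both cases, $1/\partial_jG$ and $p_j'/p_j$ are moderate on $\operatorname{supp}g\cap\operatorname{supp}\mu$. This follows from compactness in the first case and from Assumption 2 in the second. Integration by parts in $z_j$ gives
$$I_g=\frac i\tau I_{\mathcal Dg},\qquad \mathcal Dg=\partial_j\Big(\frac g{\partial_jG}\Big)+\frac{p_j'}{p_j}\,\frac g{\partial_jG}.$$
There are no boundary terms, because $gp_j/\partial_jG$ and its derivative are integrable on almost every line. The function $\mathcal Dg$ is moderate and is supported within $\operatorname{supp}g$, so the step can be repeated indefinitely. ∎

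Let $c$ be the corner in Assumption 3, and put $\gamma_j=\partial_jG(c)\ne0$. Fix a closed cube $\mathcal Q$ centred at $c$, of diameter less than 1, on which every $\partial_jG$ is nonzero and whose $j$-th side contains no knot of $\mu_j$ other than $c_j$. Choose $\rho$ so that $\varrho(z-c)$ is supported inside $\mathcal Q$, where $\varrho(u)=\prod_j\rho(u_j)$.

Let $\sigma_{j,m}$ be the functions of Definition 1 at $c_j$, and set
$$\Pi(\tau)=e^{i\tau y^*}\prod_{j\in A}\sigma_{j,0}(\tau\gamma_j).$$
By (3),
$$|\Pi(\tau)|=\tau^{-\sum_j\beta_j+o(1)}. \tag{5}$$
Let $\Gamma_j$, $j\in A$, be independent gamma variables of shapes $\beta_j$ and rate 1.

**Lemma 2.** *Let $g(z)$ be smooth and supported inside $\mathcal Q$. Suppose $g(c+u)=P(u)+O(|u|^{m+1})$, where $P$ is a homogeneous polynomial of degree $m$, possibly zero. Then*
$$\frac{(-i\tau)^m}{\Pi(\tau)}\int g\,e^{i\tau G}d\mu_A\longrightarrow\mathbb E\,P\big((\Gamma_j/\gamma_j)_{j\in A}\big).$$

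*Proof.* Translate so that $c=0$ and $y^*=0$. Put $\varepsilon=\tau^{-2/3}$.

1) *Inserting the factor $\varrho(u/\varepsilon)$ changes the integral by a negligible amount.* Indeed,
$$1-\varrho(u/\varepsilon)=\sum_j\big(1-\rho(u_j/\varepsilon)\big)\prod_{k<j}\rho(u_k/\varepsilon).$$
On the support of the $j$-th term, $|u_j|$ is at least a constant times $\varepsilon$. By Definition 1, the $q$-th derivative in $u_j$ of $g(u)(1-\rho(u_j/\varepsilon))p_j(u_j)$ is then $O(\varepsilon^{-q-1})$. Integrating by parts $q$ times in $u_j$ bounds this term by
$$O(\tau^{-q}\varepsilon^{-q-1})=O(\tau^{(2-q)/3}).$$

2) *Expansion.* Let $H(u)=G(u)-\langle\gamma,u\rangle=O(|u|^2)$. On the support of $\varrho(u/\varepsilon)$ we have $\tau H=O(\tau^{-1/3})$. Expand $e^{i\tau H}$ in powers of $\tau H$, and then expand each $gH^t$ by Taylor's formula. For any $q$ this gives, uniformly on that support,
$$g(u)e^{i\tau H(u)}=P(u)+\sum_{t,\alpha}b_{t,\alpha}\,\tau^tu^\alpha+O(\tau^{-q}).$$
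The sum is finite and its coefficients are constants. Its terms have $|\alpha|\ge m+1$ if $t=0$, and $|\alpha|\ge m+2t$ if $t\ge1$. Hence $|\alpha|-t\ge m+1$ in every term.

3) *Monomials.* Apply step 1 to the phase $\langle\gamma,u\rangle$ and the amplitude $u^\alpha\varrho(u)$. Up to a negligible term,
$$\int u^\alpha\varrho(u/\varepsilon)e^{i\tau\langle\gamma,u\rangle}d\mu_A=\prod_j\sigma_{j,\alpha_j}(\tau\gamma_j).$$
By (2), the right side equals
$$\Pi(\tau)\,(-i\tau)^{-|\alpha|}\Big(\prod_j\mathbb E(\Gamma_j/\gamma_j)^{\alpha_j}+o(1)\Big).$$

Now multiply by $(-i\tau)^m/\Pi(\tau)$. The polynomial $P$ gives the stated limit, and each other monomial gives $O(1/\tau)$. By (5), the remainders tend to zero once $q>m+\sum_j\beta_j$. ∎

Let $\nu$ be the image of the finite positive measure $w(c,z')\mu'(dz')$ under $z'\mapsto F_X(c,z')$. If $z'$ is empty, integration over $z'$ means evaluation.

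**Lemma 3.** *Let $\chi$ be a window, and let $\psi$ be smooth and bounded together with each derivative. Up to a negligible term, $\mathbb E[\psi(X,Y)\chi(Y)e^{i\tau Y}]=\int\bar g\,e^{i\tau G}d\mu_A$, where*
$$\bar g(z)=\varrho(z-c)\,\chi(G(z))\int\psi\big(F_X(z,z'),G(z)\big)\,w(z,z')\,\mu'(dz')$$
*is smooth. Consequently,*
$$\frac{\mathbb E[\psi(X,Y)\chi(Y)e^{i\tau Y}]}{\Pi(\tau)}\longrightarrow\int\psi(x,y^*)\,\nu(dx). \tag{6}$$

*Proof.* The function $g=\psi(F_X,G)\chi(G)w$ is moderate, and it vanishes near every critical point other than $c$. So Lemma 1 applies to $g\,(1-\varrho(z-c))$.

Integrating the remaining part over $z'$ gives $\bar g$. For $z\in\mathcal Q$, each derivative of the integrand is bounded by a constant times a power of $\prod_{j\notin A}\lambda_j(s_j)$. Hence $\bar g$ is smooth, by dominated convergence. Lemma 2 with $m=0$, together with (5), gives (6). ∎

### A.2 Proof of Theorem 1

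1) Suppose $X$ is an ancestor of $Y$. Then $\mathrm{An}(X)\subseteq A$, so $F_X$ depends only on $z$. The set
$$T=\{(F_X(z),G(z)):z\text{ is critical for }G\}$$
is finite. If $\psi\in C_c^\infty(\mathbb R^2\setminus T)$, then Lemma 1 applies to $\psi(F_X,G)w$. Hence $T_Y\subseteq T$.

2) Suppose $X$ is not an ancestor of $Y$. Then $E_X$ is a coordinate of $z'$. Set $z=c$ and put the other coordinates of $z'$ at knots. Let $E_X$ vary over an open interval on which its density is positive.

Every zero of $\partial_{E_X}F_X$ along this interval is a critical point of $F_X$, so there are finitely many such zeros. Thus $F_X$ is not constant on the interval, and its values contain an interval $J$ of positive length. Since $w>0$, we have $J\subseteq\operatorname{supp}\nu$.

Let $x\in J$. Take a smooth $\psi\ge0$ with $\psi(x,y^*)>0$ and arbitrarily small support, so that $\psi\chi=\psi$. The limit in (6) is positive. By (5), $\mathbb E[\psi(X,Y)e^{i\tau Y}]$ is not negligible. Hence $J\times\{y^*\}\subseteq T_Y$. ∎

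### A.3 Proof of Theorem 2

In a monotone model, $y^*$ is the largest critical value of $G$. By Lemma 1, $\mathbb E[\zeta(Y)e^{i\tau Y}]$ is negligible for every real $\zeta\in C_c^\infty((y^*,\infty))$. By conjugation and Fourier inversion, $Y$ has a smooth density above $y^*$.

By (5) and (6), the same expectation is not negligible for any narrow cutoff $\zeta$ around $y^*$. So $Y$ has no smooth density around $y^*$.

Let $\bar\nu=\nu/\nu(\mathbb R)$. By (6), $\langle h^m\rangle_\tau\to\int h^md\bar\nu$. Therefore $\Delta_{X\mid Y}$ is the variance of $h$ under $\bar\nu$, whatever the window. If $X$ is an ancestor of $Y$, then $\bar\nu$ is a point mass and the variance is zero. Otherwise its support contains the interval $J$ from A.2, and the variance is positive because $h$ is injective. ∎

### A.4 Proof of Theorem 3

Here $\bar\nu$ is the point mass at $x^*$, so $C_1(\tau)\to h(x^*)$.

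Apply Lemma 3 with $\psi=(h(x)-h(x^*))^m$. Since $F_X$ depends only on $z$, the function $\bar g$ satisfies the hypothesis of Lemma 2 with
$$P(u)=\nu(\mathbb R)\Big(h'(x^*)\sum_j\partial_jF_X(c)\,u_j\Big)^m.$$
Divide the resulting limit by the one for $m=0$. It follows that each weighted moment of $-i\tau(h(X)-h(x^*))$ converges to the corresponding moment of $h'(x^*)\sum_jr_j\Gamma_j$.

Cumulants are polynomials in moments. They are homogeneous, and for $m\ge2$ they are invariant under shifts. The $m$-th cumulant of $\Gamma_j$ is $(m-1)!\,\beta_j$. This proves (4).

The numbers $\kappa_2,\kappa_3,\dots$ are the moments of the finitely supported measure $\sum_j\beta_jr_j^2\delta_{r_j}$. They determine its support, which is $\mathcal R$. Moreover,
$$M^{(d)}=\sum_j\beta_j\,v_jv_j^\top,\qquad v_j=(r_j,r_j^2,\dots,r_j^d)^\top.$$
Its rank is the dimension of the span of the $v_j$ with $\beta_j>0$. By the Vandermonde determinant, this dimension is $\min(d,|\mathcal R|)$.

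In the bivariate model, differentiating the structural equations gives
$$\partial_{E_X}F_Y=a\,\partial_{E_X}F_X,\qquad \partial_{E_Y}F_X=b\,\partial_{E_Y}F_Y .$$
So the two noises have ratios $1/a$ and $b$. By monotonicity, the ratios of $E_X$ and of the $l$ confounders are nonzero, and $b\ne0$ exactly when the edge $Y\to X$ is present. The stated ranks follow. ∎

### A.5 Proof of Theorem 4

(a) The set $T_Y$ depends only on the observed law. Apply Theorem 1 to every ordered pair.

(b) By symmetry it suffices to treat the edge $X\to Y$. Two models from the second class are covered by (a). We use two classical facts, for which see Kagan et al. (1973). Constants count as Gaussian.

- *Uniqueness of linear structure.* Suppose two finite sums $\sum_j\alpha_jS_j$ and $\sum_k\alpha_k'S_k'$, each with independent scalar sources, have the same law. If $\alpha_j\ne0$ is parallel to none of the $\alpha'_k$, then $S_j$ is Gaussian.
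- *Marcinkiewicz and Cramér.* If $\phi$ is a characteristic function and $\log|\phi|$ is a polynomial near 0, then the law is Gaussian.

A model of the first class has a source that loads on $X$ alone exactly when the edge is absent. That source is the non-Gaussian $E_X$. The first fact therefore settles the case of two linear models.

It remains to compare a linear model with a model of the second class. Let $\phi(\omega,\tau)=\mathbb Ee^{i\omega X+i\tau Y}$ be their common characteristic function. In the second model, (6) with $\chi\equiv1$ and $\psi=e^{i\omega x}$ gives, for every $\omega$,
$$\phi(\omega,\tau)/\phi(0,\tau)\longrightarrow\phi_{\bar\nu}(\omega). \tag{7}$$

In the linear model, let $e(\omega)=\log|\phi_{E_X}(\omega)|$ if the edge is absent, and let $e=0$ otherwise. All the remaining sources load on $Y$. Hence there are numbers $t_j$ and functions $u_j$ such that
$$\log\left|\frac{\phi(\omega,\tau)}{\phi(0,\tau)}\right|-e(\omega)=\sum_{j=0}^{q}u_j(\tau+t_j\omega), \tag{8}$$
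where $t_0=0$ and $u_0(\tau)=-\log|\phi(0,\tau)|$. By (7), all terms are finite for each small $\omega$ and all large $\tau$.

For small $\delta$, apply to (8) the $q+1$ difference operators with steps $(\delta,-t_j\delta)$. Together they annihilate the right side. Only finitely many points are involved, so we may let $\tau\to\infty$ and use (7). We find that the $(q+1)$-st difference with step $\delta$ of $\log|\phi_{\bar\nu}|-e$ vanishes near 0. This continuous function is therefore a polynomial near 0.

1) Suppose only the second model has the edge. Then $\bar\nu$ is a point mass, so $e$ is a polynomial near 0. Thus $E_X$ is Gaussian in the linear model, a contradiction.

2) Suppose only the linear model has the edge. Then $e=0$, so $\bar\nu$ is Gaussian. In the second model $z'=E_X$, and $F_X(c,\cdot)$ has nonvanishing derivative on the convex hull of the support of $E_X$. Since $w$ is smooth and positive, $\bar\nu$ has no smooth density around the image of the knot. It is also not a point mass, by A.2. This is again a contradiction. ∎

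### A.6 Proof of Theorem 5

Under $\mu$, let $L$ be standard Gaussian with density $\varphi$, and let $E_X,E_Y$ be standard exponential. For $\epsilon\in\{0,1\}^2$, put
$$X=L+(1+\epsilon_1)E_X-\epsilon_2E_Y,\qquad Y=L+\epsilon_1E_X-(1+\epsilon_2)E_Y.$$
With $a=\epsilon_1/2$ and $b=\epsilon_2/2$, the variable $X-bY$ does not involve $E_Y$, and $Y-aX$ does not involve $E_X$. So these are monotone linear models with the four different structures.

The difference $D=X-Y=E_X+E_Y$ has density $d\,e^{-d}$ for $d>0$. The ratio $U=E_X/D$ is uniform on $[0,1]$ and independent of $(D,L)$. Hence, under $\mu$, the pair $(X,D)$ has density $d\,e^{-d}J_\epsilon(x,d)$ for $d>0$, where
$$J_\epsilon(x,d)=\int_0^1\varphi\Big(x-d\big[(1+\epsilon_1)u-\epsilon_2(1-u)\big]\Big)\,du .$$
Each $J_\epsilon$ is positive and smooth on $\mathbb R^2$, and is bounded together with each derivative.

Give model $\epsilon$ the weight $w_\epsilon\propto\prod_{\epsilon'\ne\epsilon}J_{\epsilon'}(X,D)$. Assumption 2 holds with $\lambda_j=1+|s_j|$. In all four models, the density of $(X,D)$ is now proportional to $d\,e^{-d}\prod_{\epsilon'}J_{\epsilon'}(x,d)$. So the four laws of $(X,Y)$ coincide. ∎

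### A.7 Proof of Proposition 1

Let $B=1+\sum_j\beta_j$. By (5) and (6), for large $\tau$ the denominator in Definition 2 has modulus at least $\tau^{-B}$, and the ratios $\langle h\rangle_\tau$ and $\langle h^2\rangle_\tau$ are bounded.

The three sample means average bounded variables. By Hoeffding's inequality, all three lie within $\tau^{-B-2}$ of their expectations, except with probability at most $12\exp(-c_1N\tau^{-2B-4})$ for some $c_1>0$. On this event, $\widehat C_2-C_2=O(\tau^{-2})$.

If $X$ is an ancestor of $Y$, then $C_2=O(\tau^{-2})$ by Theorem 3. Otherwise $C_2$ has a positive limit by Theorem 2. In both cases the threshold $1/\tau$ decides correctly for large $N$. A union bound over the two directions completes the proof. ∎

### A.8 Proof of Proposition 2

Let $G_\eta(z)=F_k(z)+\langle\eta,z\rangle$. Call a *flat* any affine subspace obtained by fixing some coordinates at knots. There are finitely many flats. Each critical point of $G_\eta$ is a stationary point of its restriction to some flat.

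By Sard's theorem, for almost every $\eta$ all these stationary points are nondegenerate. Only finitely many of them then lie in the compact support.

Fix a corner $c$. For almost every $\eta$, all partial derivatives of $G_\eta$ at $c$ are nonzero. By the implicit function theorem, the nondegenerate stationary points lie on countably many smooth local branches $z(\eta)$. On each branch, the function
$$\eta\mapsto G_\eta(z(\eta))-G_\eta(c)$$
has gradient $z(\eta)-c$. The set on which it vanishes while $z(\eta)\ne c$ is therefore null. Hence, for almost every $\eta$, no other critical point has the value $G_\eta(c)$. ∎
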